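# How Many Tree Shapes Does the Minimum Evolution Criterion Need?

Claude

*Autonomous unpublished manuscript*

The minimum evolution problem asks for a shortest phylogenetic tree whose path lengths dominate given distances between $n$ taxa. It can be solved by listing all unlabeled tree shapes, about $2.48^n$ of them, and assigning the taxa optimally to the leaves of each. We ask how far this list can be shortened if it is fixed before the data are seen and a worst-case ratio $\alpha$ is accepted. One shape, the comb, suffices for $\alpha=2$. We prove that every constant $\alpha<2$ requires exponentially many shapes, even when the distances come from a tree. More precisely, for $n$ large in terms of $\varepsilon$, the shortest list with ratio $2-\varepsilon$ has between $2^{c\varepsilon^{37}n}$ and $(5/\varepsilon)^{4\varepsilon n}$ members, where $c>0$ is an absolute constant. As $\alpha$ tends to 1, the exponential growth rate tends to that of the complete list. We also determine the ratio of every single shape, within a factor 4, in terms of a balance index. The same bounds hold for maximum parsimony.

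**Keywords:** phylogenetic estimation; minimum evolution criterion; tree shape; worst-case analysis; lower bounds

## 1. INTRODUCTION

A phylogenetic tree (PT) on a set $\Gamma$ of $n\ge4$ taxa is an unrooted tree whose leaves are the taxa and whose internal vertices have degree three. Edges incident to a leaf are *external*, and the others are *internal*. Erasing the names of the taxa gives the *shape* of the PT. The *comb* is the shape whose internal vertices form a path. The set $\mathcal S_n$ of all shapes has $\gamma^{n+o(n)}$ elements, with $\gamma=2.4832\ldots$ [14].

Let $\mathbf D=\{d_{ij}\}$ be a nonzero symmetric matrix of non-negative distances between the taxa. We do not assume the triangle inequality. For a shape $S$ with edge set $\mathcal E$, let $P(u,v)$ be the set of edges between the leaves $u$ and $v$. The best tree of shape $S$ is given by:

**Model 1.**

$$
\begin{aligned}
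z_S(\mathbf D)=\min_{\sigma,\mathbf w}\ &\sum_{e\in\mathcal E}w_e\\
s.t.\ &\sum_{e\in P(\sigma(i),\sigma(j))}w_e\ge d_{ij}\qquad\forall i,j\in\Gamma:\ i\neq j\\
&\mathbf w\ge0,\qquad \sigma\text{ a bijection from }\Gamma\text{ to the leaves of }S.
\end{aligned}
$$

The *Minimum Evolution Problem* (MEP) of [3, 16] is to find $z^*(\mathbf D)=\min_{S\in\mathcal S_n}z_S(\mathbf D)$. Catanzaro, Labbé, Pesenti, and Salazar-González [5, Section 2.4] proposed to solve it by generating every shape and solving Model 1 for each. Since each subproblem is expensive, one would like to use only a representative list of shapes. For a family $\mathcal F\subseteq\mathcal S_n$, define

$$
\rho(\mathcal F)=\sup_{\mathbf D}\ \min_{S\in\mathcal F}\frac{z_S(\mathbf D)}{z^*(\mathbf D)},\qquad
N(n,\alpha)=\min\{|\mathcal F|:\rho(\mathcal F)\le\alpha\},
$$

and write $\rho(S)$ for $\rho(\{S\})$. The aim of this article is to estimate these quantities.

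We know of no earlier study of them. An improved exact method for MEP appears in [4]. The enumeration of shapes was applied to balanced minimum evolution in [1], and Frohn [9] proved that the corresponding assignment problem is $\mathcal{NP}$-hard and hard to approximate. For metric data, MEP is the minimal filling problem of Ivanov and Tuzhilin [12], in which the trees that are held fixed are labeled. It is also a Steiner problem in $\ell_\infty$, which can be approximated within 1.39 in polynomial time by an algorithm that builds its shape from the data [8].

The closest earlier results are upper bounds. The classical walk around a tree [10], which underlies the travelling salesman bound of [5, 13], shows that the comb has ratio at most 2. Hassin, Levin, and Sviridenko [11] study how to lay out a prescribed graph in a metric space, and obtain a logarithmic guarantee for spanning trees of bounded degree.

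Our main result is that no subexponential list improves on the comb by a constant. There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$ and $n\ge C\varepsilon^{-38}$,

$$
N(n,2)=1,\qquad 2^{c\varepsilon^{37}n}\le N(n,2-\varepsilon)\le(5/\varepsilon)^{4\varepsilon n}.\tag{1}
$$

For $0<\varepsilon\le1/2$ we also prove that $N(n,1+\varepsilon)\ge|\mathcal S_n|\,2^{-O(\varepsilon\log(1/\varepsilon)n)}$. These lower bounds need no complexity assumption, and they use only distances that fit a tree exactly. They concern lists fixed in advance, and do not limit methods that discard shapes after looking at $\mathbf D$.

Section 2 introduces drawings of one tree in another, our main tool. Section 3 computes the ratio of the comb and estimates that of every other shape. Section 4 proves the bounds on $N(n,\alpha)$ and extends all the results to maximum parsimony.

## 2. DRAWINGS OF TREES

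### 2.1. Hosts and Loads

A *host* is a tree $T$ with non-negative edge lengths in which each taxon is placed at a vertex. Several taxa may share a vertex. We denote its total length by $|T|$, its path distance by $d_T$, and the resulting matrix on $\Gamma$ by $\mathbf D_T$. By pruning useless branches, suppressing vertices of degree two, and inserting edges of length zero, any host can be turned into a weighted PT. Hence

$$z^*(\mathbf D_T)\le|T|.\tag{2}$$

A *drawing* of a PT in $T$ is a map $\varphi$ from its vertices to those of $T$ that sends each taxon to its place. The *load* of an edge $e$ of $T$ is the number of edges $uv$ of the PT such that $e$ lies between $\varphi(u)$ and $\varphi(v)$. The *cost* of the drawing is $\sum_{uv}d_T(\varphi(u),\varphi(v))$, which equals the sum over the edges of $T$ of length times load.

An edge of $T$ with taxa on both sides has load at least 1. If its load is exactly 1, then some edge of the PT induces the same *split*, that is, the same bipartition of $\Gamma$.

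**Lemma 1.** *Let $T$ be a host and consider a PT on $\Gamma$.*

1. *If $\mathbf D\le\mathbf D_T$ entrywise, each drawing of the PT yields weights that are feasible for $\mathbf D$ and whose sum is the cost of the drawing.*
2. *If the lengths in $T$ are positive and $\mathbf w$ is feasible for $\mathbf D_T$, some drawing of the PT has cost at most $\sum_e w_e$.*

**Proof.** For the first claim, take $w_{uv}=d_T(\varphi(u),\varphi(v))$ and use the triangle inequality.

For the second, we use the standard extension argument of [2]. Regard the edges of $T$ as segments, and let $d_{\mathbf w}$ be the path distance in the PT. The inequality $d_T(\varphi(u),\varphi(v))\le d_{\mathbf w}(u,v)$ holds for the taxa, and we preserve it while mapping the other vertices one at a time. To map $v$, consider the balls with center $\varphi(u)$ and radius $d_{\mathbf w}(u,v)$, for all $u$ already mapped. They are pairwise intersecting subtrees, so they have a common point. We take this point as $\varphi(v)$.

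It remains to move the images to vertices. Root $T$ and draw $\theta$ uniformly from $(0,1)$. Move a point lying a fraction $a$ of the way down an edge to the lower end if $a>\theta$, and to the upper end otherwise. This preserves every distance in expectation, so some $\theta$ gives the required drawing. ■

### 2.2. Replacing Subtrees by Combs

Let $T$ be a weighted PT, embedded in the plane and rooted at a leaf, and let $F$ be a set of its internal edges. Contract the other internal edges to obtain a plane tree $K$. At each internal vertex $x$ of $K$, list the incident edges $e_1,\dots,e_d$ clockwise, starting with the edge toward the root. Replace $x$ by a path $y_2,\dots,y_{d-1}$. Attach $e_1$ to $y_2$, attach $e_d$ to $y_{d-1}$, and attach every other $e_i$ to $y_i$. Call the resulting PT $T_F$.

**Lemma 2.** *$T_F$ has a drawing in $T$ with load 1 on the external edges and on $F$, and load at most 2 elsewhere. If $F=\emptyset$, the load is also 1 on the path from the root to the last leaf in clockwise order.*

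**Proof.** Let $T_x$ be the subtree contracted to $x$, and let $p_i$ be the end of $e_i$ in $T_x$. Set $\varphi(y_i)=p_i$. Inside $T_x$, the drawing consists of the walk $p_1\to p_2\to\dots\to p_d$. Together with the path $p_d\to p_1$, this walk traverses each edge of $T_x$ exactly twice. Each edge of $K$ is used once. ■

## 3. SINGLE SHAPES

### 3.1. The Comb

**Theorem 1.** *The comb with $n$ leaves has ratio exactly $2-2/\lfloor n/2\rfloor$.*

**Proof.** Put $k=\lfloor n/2\rfloor$. Let $T$ be an optimal weighted PT for $\mathbf D$, and let $W$ be the length of the subtree formed by its internal edges. Each end of this subtree is adjacent to two taxa, so there are at most $k$ ends. A walk around the subtree has length $2W$, and thus some path between two ends has length at least $2W/k$.

Extend this path to two leaves. Embed $T$ with all the other edges on one side of the path, so that these two leaves are the first and the last. By Lemmas 1 and 2, the comb $T_\emptyset$ has feasible weights with sum at most $|T|+W-2W/k\le(2-2/k)|T|$.

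Conversely, take as host a star with $k$ unit edges and at least two taxa at each tip. An edge with load 1 corresponds to a branch of the comb containing exactly the taxa of that tip. Such a branch contains a pair of leaves with a common neighbor. The comb has only two such pairs, so every drawing costs at least $2k-2$. Lemma 1 and (2) complete the proof. ■

### 3.2. Arbitrary Shapes

For an internal vertex $v$ of $S$, let $\mu(v)$ be the number of leaves in the smallest of the three branches at $v$. Let $\mu(S)=\sum_v\mu(v)$. Up to an additive term of at most $n/2$, this is half the difference between the Sackin and Colless indices [7] of $S$ rooted on a central edge.

**Theorem 2.** *For every $S\in\mathcal S_n$,*

$$\frac{\mu(S)+n}{2(n-1)}\le\rho(S)\le\frac{2(\mu(S)+1)}{n}.$$

**Proof.** *Upper bound.* Root $S$ at an internal vertex $v_0$ none of whose branches has more than $n/2$ leaves. For any other internal vertex $v$, the number of leaves below its smaller child is then $\mu(v)$.

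In each branch at $v_0$, list the leaves recursively with the smaller child first, and represent each vertex by the first leaf of its subtree. Define the *span* of an edge as the difference between the positions of the representatives of its ends. The two edges below $v$ have spans $0$ and $\mu(v)$.

Let $H_1,H_2,H_3$ be the three lists, with $H_1$ a shortest one. Concatenate the reverse of $H_2$, then $H_1$, then $H_3$, and represent $v_0$ by the first leaf of $H_1$. The edges at $v_0$ have spans $1$, $0$, and $\mu(v_0)$. The total span is therefore $\mu(S)+1$.

Let $T$ be an optimal weighted PT. Walking around it gives a cyclic order $i_1,\dots,i_n$ of the taxa with $\sum_p d_T(i_p,i_{p+1})=2z^*$, where indices are taken modulo $n$. Choose a uniformly random shift $t$. Assign taxon $i_{p+t}$ to the leaf in position $p$, and draw each vertex at the taxon of its representative. Each unit of span costs at most $2z^*/n$ in expectation, and Lemma 1 gives the bound.

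*Lower bound.* Take $\Gamma=\{1,\dots,n\}$ and $d_{ij}=|i-j|$, so that $z^*\le n-1$. We decompose any feasible weighted PT of shape $S$ into edge-disjoint paths. The first joins taxa 1 and $n$, and has weight at least $n-1$.

Suppose that $v$ is interior to a path already chosen. The branch at $v$ that this path avoids contains at least $\mu(v)$ taxa. The smallest and the largest of them differ by at least $\mu(v)-1$, so the path from $v$ to one of them has weight at least $(\mu(v)-1)/2$. Add this path and continue.

Each of the $n-2$ internal vertices is treated exactly once. The total weight is thus at least $n-1+(\mu(S)-n+2)/2=(\mu(S)+n)/2$. ■

For example, if $n$ is a power of two, the perfectly balanced shape has $\mu=\frac n2(\log_2n-1)$, and its ratio is $\Theta(\log n)$.

## 4. FAMILIES OF SHAPES

### 4.1. An Upper Bound

**Theorem 3.** *If $0<\varepsilon\le1$ and $n\ge1/\varepsilon$, then $N(n,2-\varepsilon)\le(5/\varepsilon)^{4\varepsilon n}$.*

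**Proof.** Let $r=\lceil\varepsilon(n-3)\rceil$, and let $F$ consist of the $r$ longest internal edges of an optimal weighted PT $T$. These edges carry at least a fraction $\varepsilon$ of the internal length. By Lemmas 1 and 2, $T_F$ has feasible weights with sum at most $(2-\varepsilon)z^*$.

The shape of $T_F$ is determined by the unlabeled rooted plane tree $K$. This tree is encoded by a word with $n-1$ leaf symbols and $r$ pairs of parentheses. Since $r\le\min\{n,2\varepsilon n\}$, the number of such words is at most

$$4^r\binom{n+2r}{2r}\le\Big(\frac{3\mathrm e n}{r}\Big)^{2r}\le\Big(\frac5\varepsilon\Big)^{4\varepsilon n}.\qquad■$$

### 4.2. Ratios Close to One

**Theorem 4.** *We have $N(n,1)=|\mathcal S_n|$ and, for $0<\varepsilon\le1/2$,*

$$N(n,1+\varepsilon)\ge|\mathcal S_n|\,(\varepsilon/2^{17})^{2\varepsilon n}.$$

**Proof.** Turn each shape into a host $T$ by labeling its leaves and giving every edge length 1. Say that $S$ *serves* $T$ if $z_S(\mathbf D_T)\le(1+\varepsilon)(2n-3)$. By (2), a family with ratio at most $1+\varepsilon$ must serve every such host. We bound the number of hosts served by a fixed $S$, which we embed in the plane.

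Put $t=\lfloor\varepsilon(2n-3)\rfloor$. If $S$ serves $T$, Lemma 1 gives a labeling of $S$ and a drawing with total load at most $2n-3+t$. Call an edge of either tree *private* if its split does not occur in the other. The two trees have the same number $r$ of private edges. Those of $T$ have load at least 2, so $r\le t$ and their total load is at most $2t$.

A PT and its contractions are determined by their splits [15]. Hence contracting the private edges of either tree gives the same tree $K$. If $t=0$, then $S$ serves only its own shape, which proves the first claim and settles this case of the second.

Suppose $t\ge1$. The private edges of $S$ can be chosen in at most $(\mathrm en/t)^t$ ways, and they determine $K$ as a plane tree. Consider a vertex $x$ of $K$ of degree $d\ge4$, with incident edges $e_1,\dots,e_d$ in cyclic order. In $T$, the vertex $x$ is replaced by a binary tree whose external edges are $e_1,\dots,e_d$. We describe this binary tree in two steps:

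1. We give an unlabeled plane copy, rooted at $e_1$, using fewer than $2d$ bits.
2. We give the left and right turns of the paths $e_1\to e_2,\ \dots,\ e_{d-1}\to e_d$. Each path needs one bit, plus one for each private edge that it crosses.

The paths in step 2 are distinct portions of the closed walk in $T$ that visits the taxa in their cyclic order around $S$. Each edge of $S$ lies between exactly two pairs of consecutive taxa. Hence the number of times this walk crosses an edge of $T$ is at most twice the load of that edge. In particular, it crosses private edges at most $4t$ times.

The degrees $d\geq4$ satisfy $\sum(d-3)=r$, so $\sum d\le4t$. The complete description is self-delimiting and has at most $3\cdot4t+4t=16t$ bits. As $t\le2\varepsilon n$, the shape $S$ serves at most $(2^{16}\mathrm en/t)^t\le(2^{17}/\varepsilon)^{2\varepsilon n}$ hosts. ■

### 4.3. Ratios Close to Two

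**Theorem 5.** *For all integers $h\ge2^{15}$ and $n\ge2h^{38}$,*

$$N(n,2-8/h)\ge2^{\,n/(4h^{37})}.$$

Taking $h=\lceil2^{15}/\varepsilon\rceil$ gives the lower bound in (1).

The proof uses hosts in which nearly all the length lies on edges that lead to groups of coincident taxa. The size of the groups changes at random along the host. We show that an average load noticeably below 2 requires many branch sizes of $S$ to be arithmetically related to the local group size. For a fixed $S$, this is exponentially unlikely.

#### 4.3.1. The Instances

Set

$$\ell=h^2,\qquad R=h^{23},\qquad m=h^{34},\qquad B=\Big\lfloor\frac n{2m\ell}\Big\rfloor,\qquad k=B\ell.$$

Then $B\ge h^2$ and $n\le4mB\ell$. Draw $q_1,\dots,q_B$ independently and uniformly from $M=\{m,\dots,2m-1\}$.

The host $T$ contains a path $c_0,c_1,\dots,c_B$ whose edges have length $h$. At each $c_j$ with $j\ge1$ we attach $\ell$ edges of length 1, called *arms*, and place $q_j$ taxa at the tip of each. At least one taxon remains. We place all the remaining taxa at the tip of a single unit arm attached to $c_0$. The vertex $c_j$ and its arms form *block* $j$. We have

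$$|T|=k+k/h+1.\tag{3}$$

#### 4.3.2. Resonances

Fix a shape $S$ and root it at any leaf. For every other vertex $v$, let its *size* $s(v)$ be the number of leaves in its subtree. An internal vertex is a *fork* if both children have size greater than $R$. A fork is *major* if both children have size at least $m/2$.

The forks are the branching vertices of the tree formed by the vertices of size greater than $R$. This tree has at most $n/R$ lowest vertices, so there are at most $n/R$ forks. Likewise, there are at most $2n/m$ major forks.

We say that $q\in M$ *resonates* at a fork $u$ if, for some child $v$ of $u$ and some integer $1\le i\le\ell$, one of the following holds:

- **(R1)** $s(v)=iq$.
- **(R2)** $s(v)-s(y)=iq$ for some fork $y$ below $v$.
- **(R3)** The fork $u$ is major, and $|s(v')-iq|\le R$ for some $v'$ reached from $v$ by moving $j$ times to the larger child, where $0\le j<h$. Ties between children are broken once and for all.

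Let $\pi(u)$ be the fraction of the elements of $M$ that resonate at $u$. It depends only on the rooted shape.

**Lemma 3.** $\sum_u\pi(u)\le60B/h^6$.

**Proof.** We count the resonating pairs $(u,q)$. Condition (R1) gives at most $2\ell n/R$ of them.

For (R2), fix $y$. As $u$ ranges over the forks above $y$, the sizes of their children toward $y$ differ from each other by more than $R$. Hence at most $2m\ell/R+1$ of these forks satisfy $s(v)-s(y)\le2m\ell$. Since $y$, $u$, and $i$ determine $q$, this gives at most $(n/R)(2m\ell/R+1)\ell$ pairs.

Condition (R3) gives at most $(2n/m)\cdot2h\ell(2R+1)$ pairs. The total is at most

$$n\Big(\frac{3\ell}R+\frac{2m\ell^2}{R^2}+\frac{12h\ell R}m\Big)=n\big(3h^{-21}+14h^{-8}\big)\le15nh^{-8}.$$

Divide by $|M|=m$ and use $n\le4mBh^2$. ■

#### 4.3.3. Cheap Drawings Need Many Resonances

Given a labeling of $S$ and a drawing $\varphi$ in $T$, let $\beta(v)$ be the index of the block that contains $\varphi(v)$. Put $\Delta=\sum_{uv}|\beta(u)-\beta(v)|$, where the sum is over the edges of $S$.

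**Lemma 4.** *Suppose that the drawing costs at most $(2-8/h)|T|$. Then $\Delta\le2hB$. Moreover, for at least $B/h$ indices $j\ge1$, the number $q_j$ resonates at some fork $u$ with $\beta(u)=j$.*

**Proof.** The cost is $A+h\Delta$, where $A\ge k+1$ is the total load of the arms. From (3) we obtain

$$\Delta\le2k/h=2hB,\qquad 2k-A\ge6k/h-2.\tag{4}$$

*Step 1: pieces and credits.* For each arm, consider the subgraph of $S$ induced by the vertices drawn at its tip. Call its components *pieces*. Vertices in no piece are *free*, and they are all internal. If $b(Z)\geq1$ is the number of edges leaving the piece $Z$, then $A=\sum_Zb(Z)$.

We give each piece a credit, in the manner of the dual feasible functions used in bin packing [6]. Pieces in block 0 receive $f(Z)=1/2$. A piece in block $j\ge1$ that contains $t$ taxa receives

$$
f(Z)=\begin{cases}
2&\text{if }t=q_j,\\
3/2&\text{if }q_j-R\le t<q_j,\\
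1&\text{if }R<t<q_j-R,\\
1/2&\text{if }t\le R.
\end{cases}
$$

Call a piece *large* if $f(Z)\ge3/2$. Each arm has at most one large piece, so each block has at most $\ell$.

The pieces of any arm outside block 0 have total credit at least 2. Indeed, a piece of credit $3/2$ is accompanied by another piece. A piece of credit 1 leaves more than $R$ taxa to the other pieces, which therefore have total credit at least 1. If all the pieces have credit $1/2$, there are at least $q_j/R\ge4$ of them. Hence

$$2k-A\le\sum_Z\big(f(Z)-b(Z)\big).\tag{5}$$

*Step 2: values.* Contract each piece. This gives a rooted tree whose *nodes* are the pieces and the free vertices, and whose root is a piece. The size $s(x)$ of a non-root node is the size of its top vertex in $S$.

We sum the right-hand side of (5) from the leaves upward. A non-root node $x$ with children $x_1,\dots,x_p$ receives the value

$$
g(x)=\begin{cases}
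f(x)-1-\sum_{a=1}^p\big(1-g(x_a)\big)&\text{if $x$ is a piece},\\
g(x_1)+g(x_2)&\text{if $x$ is free}.
\end{cases}\tag{6}
$$

Before proceeding to the parent of $x$, we may *reset* $x$, which means replacing a positive value by 0. Step 3 prescribes two kinds of resets. After these, we also reset $x$ if its parent is in a different block.

All values are multiples of $1/2$. Moreover, $g(x)$ is at most the sum of $f-b$ over the pieces at or below $x$. If $s(x)\le R$, all these pieces have credit $1/2$, and there is at least one of them. Therefore

$$s(x)\le R\ \Longrightarrow\ g(x)\le-1/2.\tag{7}$$

The *support* of a node of positive value consists of the node and all its descendants that can be reached through nodes of positive value only. By the last reset rule, a support lies in a single block.

*Step 3: structure of positive nodes.* We prove by induction that every non-root node has final value at most 1, and that every node $x$ of positive value has one of the types below. Here $x$ lies in a block other than 0, $q$ is the group size of that block, and $i$ is a positive integer not exceeding the number of large pieces in the support of $x$. In particular, $i\le\ell$.

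- **Type I:** $g(x)=1$ and $s(x)=iq$.
- **Type II$_j$**, for $0\le j<h$: $g(x)=1/2$, and moving $j$ times to the larger child from the top vertex of $x$ leads to a vertex $v'$ with $|s(v')-iq|\le R$. If $j\ge1$, the node $x$ is also a free vertex and a fork.
- **Type III:** $g(x)=1/2$ and $s(x)-s(y)=iq$ for some fork $y$ below $x$.

Each type implies $s(x)\ge m-R\ge m/2$.

Suppose first that $x$ is a piece. Then (6) is at most 1, and it is positive only in three cases.

1. $f(x)=2$ and all the children have value 1. Then $x$ has type I.
2. $f(x)=3/2$ and all the children have value 1. Then $x$ has type II$_0$.
3. $f(x)=2$, one child $x_1$ has value $1/2$, and the others have value 1. Then $s(x)-s(x_1)$ is a positive multiple of $q$. If $x_1$ has type II$_0$ or III, so does $x$. If $x_1$ has type II$_j$ with $j\ge1$, then $x$ has type III with $y=x_1$.

In each case $x$ is large, and its multiplier $i$ is at most one plus the sum of the multipliers of its children, as required.

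Suppose now that $x$ is free and that (6) is positive. Order the children so that $g(x_1)\ge g(x_2)$. Then $g(x_1)>0$, and so $s(x_1)\ge m/2$. Again there are three cases.

4. $x$ is not a fork. Then $s(x_2)\le R$. By (7), $x_1$ has type I and $g(x_2)=-1/2$. Thus $x$ has type II$_0$.
5. $x$ is a fork, and either $x_1$ has type I or III, or $x$ is major. Then $q$ resonates at $x$: by (R1) if $x_1$ has type I, by (R2) if it has type III, and by (R3) otherwise. We call $x$ a *witness* and reset it.
6. $x$ is a fork that is not major, and $x_1$ has type II$_j$. Then $s(x_2)<m/2$, so $x_1$ is the larger child and $g(x_2)\le0$. Hence (6) equals $1/2$. If $j+1<h$, then $x$ has type II$_{j+1}$. If $j+1=h$, we reset $x$.

This completes the induction.

*Step 4: accounting.* By (6), the right-hand side of (5) equals the total amount discarded in resets plus $f(x)-\sum_a(1-g(x_a))$, where $x$ is the root. This last quantity is at most 2.

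Resets caused by a change of block discard at most 1 each, and thus at most $\Delta\le2k/h$ in total.

Each reset in case 6 discards $1/2$ and ends a path of $h$ free vertices that were all treated by case 6. These paths are disjoint. Free vertices have degree three and the leaves of the contracted tree are pieces, so there are fewer free vertices than pieces. There are at most $A\le2k$ pieces. These resets therefore discard at most $k/h$ in total.

Each witness discards at most 2. If there are $\omega$ witnesses, (4) and (5) give

$$6k/h-2\le2+3k/h+2\omega,$$

and so $\omega\ge k/h$.

Finally, each witness has a child of positive value, whose support contains a large piece in the block of the witness. These supports are disjoint, because witnesses have final value 0. A block thus contains at most $\ell$ witnesses, and at least $k/(h\ell)=B/h$ blocks contain one. ■

#### 4.3.4. Proof of Theorem 5

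Fix $S$ and let $r=\lceil B/h\rceil$. Suppose that $z_S(\mathbf D_T)\le(2-8/h)|T|$. By Lemmas 1 and 4, there are a set $X$ of $r$ forks and a map $\beta$ from the vertices of $S$ to $\{0,\dots,B\}$ such that:

- $\sum_{uv}|\beta(u)-\beta(v)|\le2hB\le2h^2r$;
- $\beta$ takes distinct nonzero values on $X$;
- $q_{\beta(u)}$ resonates at $u$ for every $u\in X$.

For a fixed $X$, we count the restrictions to $X$ of the maps that satisfy the first condition. Closing $X$ under lowest common ancestors gives a set $X'$ with fewer than $2r$ vertices. Join each vertex of $X'$, other than the top one, to its nearest proper ancestor in $X'$. These paths of $S$ are edge-disjoint. Hence the differences of $\beta$ between their ends form an integer vector of dimension at most $2r$ whose absolute values sum to at most $2h^2r$. This vector and the value at the top vertex determine $\beta$ on $X$. The number of restrictions is therefore at most

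$$(B+1)\,2^{2r}\binom{2h^2r+2r}{2r}\le(B+1)\big(2\mathrm e(h^2+1)\big)^{2r}\le(B+1)(36h^4)^r.$$

Now fix a restriction that satisfies the second condition. Since the $q_j$ are independent, the third condition has probability $\prod_{u\in X}\pi(u)$. By Lemma 3, the sum of these products over all $X$ is at most $(60B/h^6)^r/r!$. Using $r!\ge(r/\mathrm e)^r$, $r\ge B/h$, and $h\ge2^{15}$, we get

$$
\Pr\big[z_S(\mathbf D_T)\le(2-8/h)|T|\big]\le(B+1)\Big(\frac{6000}h\Big)^r\le(B+1)\,4^{-B/h}\le2^{-B/h},
$$

where the last inequality uses $B\ge h^2$.

If $\rho(\mathcal F)\le2-8/h$, then (2) shows that, for every choice of $q_1,\dots,q_B$, this event occurs for some $S\in\mathcal F$. Hence $|\mathcal F|\ge2^{B/h}\ge2^{n/(4h^{37})}$. ■

The zero distances in these instances are not essential. Adding $\delta>0$ to every off-diagonal entry gives a tree metric with positive distances and changes each $z_S$ by at most $n\delta/2$. Letting $\delta$ tend to zero, the theorem also holds when $\mathbf D$ is restricted to such metrics.

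### 4.4. Maximum Parsimony

In maximum parsimony the taxa are aligned sequences. One chooses sequences for the internal vertices, and the length of an edge is the Hamming distance between its ends. Define $\rho$ and $N$ for this objective as in Section 1, taking the supremum over all alignments whose sequences are not all equal.

**Corollary 1.** *Theorems 1–5 hold for maximum parsimony. The lower bounds hold already for binary characters that are all compatible with one tree.*

**Proof.** Each upper bound was obtained from a drawing $\varphi$ in an optimal tree $T$. Let $T$ now be a most parsimonious tree, and give each vertex $v$ the sequence of $\varphi(v)$. The resulting parsimony length is at most the cost of the drawing.

Each lower bound was obtained by comparing $z_S(\mathbf D_T)$ with $|T|$, for a host $T$ with integer lengths. Replace each edge of length $w$ by $w$ copies of the binary character that describes its split. The Hamming distances are then $\mathbf D_T$, and the optimal parsimony length is at most $|T|$. The edge lengths of any parsimony solution of shape $S$ are feasible for Model 1, so their sum is at least $z_S(\mathbf D_T)$. ■

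## 5. CONCLUSION

We have measured what is lost when the enumeration of shapes is restricted to a list fixed in advance. A single shape loses a factor of order $\mu(S)/n$, and the comb loses a factor just below 2. Every list of $2^{o(n)}$ shapes has ratio at least $2-o(1)$, so in the worst case it is asymptotically no better than the comb alone. Ratios close to 1 require nearly the full exponential growth rate, and exact solutions require every shape.

The constants in Theorem 5 are very large, and the theorem says nothing about the instance sizes that exact methods can currently handle. By (1), the growth rate $n^{-1}\log_2N(n,2-\varepsilon)$ lies, for large $n$, between constant multiples of $\varepsilon^{37}$ and $\varepsilon\log(2/\varepsilon)$. Its exact order remains open, as does the corresponding question for balanced minimum evolution.
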